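# Adaptive Pricing in Insurance: The Minimax Cost of Heavy-Tailed and Delayed Claims

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer posts prices to $T$ customers. It sees who buys, but it learns of a claim only if it sold the policy, and only after a delay. Willingness to pay, claim size $C$ and delay $\tau$ may be dependent, and no model for them is assumed. We show that, up to logarithmic factors, the minimax regret is

$$\mathbb E\Big(T+\sum_{t\le T}C_t^{3/2}\Big)^{2/3}+\mathbb E\big[C\min(\tau,T)\big].$$

This holds for risk-averse customers and for each joint law of $(C,\tau)$ under which the mean claim is below the largest premium and some customers do not claim. One policy attains the bound without knowing the law. The first term shows that claims of infinite variance leave the rate unchanged as long as the tail index exceeds $3/2$. This is polynomially better than the optimal rate for general heavy-tailed Lipschitz bandits. The second term is the expected amount of unreported claims. We also give an upper bound for arbitrary sequences of customers. When there is no delay, we find the optimal dependence on the number of parameters of a generalized linear tariff.

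## 1. Introduction

An insurer launching a product must learn its price from its own sales. Three features separate this task from retail pricing. The price selects the customers, so it changes the cost of the product as well as the demand. That cost is heavy-tailed. It is also revealed late, and large claims often take longest.

Zhang and Walton [25] posed this problem in the language of online learning. They state regret bounds of order $\sqrt{T\log T}$ for a correctly specified Generalized Linear Model (GLM) of demand and log-claims, and a related bound for Gaussian Processes. Their delays are bounded and independent of the claims. Such assumptions let the insurer infer the rare and late claims from the common and early ones. They leave open how much heavy tails and delays cost when this inference is unavailable.

We answer that question using a property of insurance that a general bandit problem lacks: a customer who buys and claims at one price would have bought and claimed at every lower price. One claim can therefore be charged to a whole band of prices. We let the width of the band grow as the square root of the claim, much as actuaries spread large losses over broad rating classes. A claim of size $c$ then costs $c^{3/2}$ in the regret analysis, in place of the usual $c^2$.

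Our results are these.

- **Arbitrary customers.** Against any $N$ tariffs and any sequence of customers, a policy with no tuning parameters has regret of order $(\log N)^{1/3}(T+\sum_t c_t^{3/2})^{2/3}$, plus $\log N$ and an explicit delay term (Theorem 4.1).
- **Independent customers.** A second policy reduces the cost of delay to $\mathbb E[C\min(\tau,T)]$, up to logarithms (Theorem 5.1). Delays may be unbounded and may depend on both the claim and the customer.
- **Optimality for each claims law.** Both costs are unavoidable, even for an insurer who knows the law of $(C,\tau)$ (Theorems 4.2 and 6.1).
- **Explicit rates.** If $\mathbb P(C>x)\asymp x^{-\alpha}$ and $\mathbb E[C\mathbf 1\{\tau>n\}]\asymp n^{-\nu}$, the minimax regret is $T^{\max\{2/3,\,1/\alpha,\,1-\nu\}}$ up to logarithms.

### 1.1 Related Literature

**Insurance pricing.** Describing a market by the joint law of willingness to pay and cost goes back to Akerlof [1]; see also Einav et al. [11]. Günther et al. [14] treat insurance pricing from logged data. We do not improve the parametric rate of [25]. Our assumptions are weaker, and Kleinberg and Leighton [16] showed that model-free pricing costs $T^{2/3}$ even without claims.

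**Pricing with unknown costs.** The closest work is that of Cesa-Bianchi et al. [6] on first-price auctions with unknown valuations; see also [7] on market making. After reflecting prices, their bandit model is ours with claims in $[0,1]$, no delays and no covariates. They prove a linear lower bound for a continuum of bids. Under a smoothness condition they obtain the rate $T^{2/3}$ by running a generic bandit algorithm on a grid. On $N$ prices such an algorithm guarantees $\sqrt{NT}$, whereas our bound is logarithmic in $N$.

**Heavy-tailed bandits.** Suppose rewards have a known bound on a moment of order $\alpha\in(1,2)$. The method of Bubeck et al. [3], on an optimized price grid, gives regret $T^{\alpha/(2\alpha-1)}$ up to logarithms. Lu et al. [18] proved this exponent optimal for Lipschitz bandits on an interval. Our exponent $\max\{2/3,1/\alpha\}$ is strictly smaller for every such $\alpha$. For $\alpha\le3/2$ we reach the rate $T^{1/\alpha}(\log N)^{1-1/\alpha}$ that Shibukawa and Ito [21] obtain for experts with full information. Adapting to unknown moments is costly in general, but can be free under sign conditions [12, 13]. Here the heavy tail lies on the loss side only.

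**Delayed feedback.** Joulani et al. [15] showed that delay has an additive cost in stochastic problems. Manegueu et al. [19] and Lancewicki et al. [17] allow dependent or heavy-tailed delays, with finitely many arms and bounded rewards. Delayed Gaussian Process bandits, raised as a question in [25], are studied in [22, 23].

**Methods we borrow.** Algorithm 1 combines exponential weights over policies [2] with the AdaHedge learning rate [9]. Its analysis uses optimistically biased estimates [20] and a weight-drift argument [8]. Smoothing by a kernel that depends on the current weights appears in [4]. Algorithm 2 builds on policy elimination [10] and Catoni's soft truncation [5]. The lower bound perturbs an equal-profit curve, as in [16]. We know of no earlier use of one-sided pooling by rank with a width set by the observed loss, on which both policies rest.

### 1.2 Organization

Section 2 sets out the model. Section 3 gives the estimator and the first policy. Section 4 proves its guarantee and the lower bound. Section 5 treats long delays, and Section 6 derives the minimax rates. Section 7 lists what remains open. The propositions are proved in the Appendix.

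## 2. Models and Assumptions

### 2.1 Overview

Prices lie in $[0,1]$, so the unit of money is the largest premium. Customer $t$ has rating factors $x_t$, a willingness to pay $v_t\ge0$, a claim $c_t\ge0$ and a delay $\tau_t\in\{0,1,\dots,\infty\}$. These do not depend on the insurer's actions.

In period $t$ the insurer sees $x_t$, posts $p_t$, and sees whether a sale occurs, that is, whether $v_t\ge p_t$. If it does and $c_t>0$, the pair $(t,c_t)$ is reported at the end of period $t+\tau_t$. Nothing else is observed, so a policy with an unreported claim looks like one with no claim. The profit, including claims reported after the horizon, is

$$r_t(p)=(p-c_t)\mathbf 1\{v_t\ge p\}.$$

A *tariff* $\pi$ maps rating factors to prices. Against a class $\Pi$ of tariffs,

$$\operatorname{Regret}(T)=\sup_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\big[r_t(\pi(x_t))-r_t(p_t)\big].$$

A *market* is a law of $(X,V,C,\tau)$ with $\mathbb EC\le1$, from which customers are drawn independently. Its *claims law* $G$ is the law of $(C,\tau)$. In a market, $r(\pi)\in[-1,1]$ is the expected profit of $\pi$, and $r^*=\sup_\Pi r$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

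### 2.2 Size and Lateness of Claims

For $M>0$ and $a\ge0$, put

$$\omega_M(a)=\min\{1,\sqrt{a/M}\},\qquad \psi_M(a)=a\,\omega_M(a)=M\omega_M(a)^3+(a-M)_+ .$$

We measure the size of claims by

$$\Psi(T,\ell)=\inf_{M>0}\Big\{M\ell+T\,\mathbb E[\psi_M(1)+\psi_M(C)]\Big\},\qquad \Phi(T)=\mathbb E\Big(T+\sum_{t=1}^TC_t^{3/2}\Big)^{2/3}.$$

We measure their lateness by

$$\rho(n)=\mathbb E[C\mathbf 1\{\tau>n\}],\qquad R(T)=\sum_{n=0}^{T-1}\rho(n)=\mathbb E[C\min(\tau,T)].$$

The *reserve* $R(T)$ is the expected amount still unreported after $T$ periods if every customer is insured.

For $1\le d\le T$, the intermediate value theorem gives $M_d\ge1$ with

$$T\,\mathbb E\big[\omega_{M_d}(1)^3+\omega_{M_d}(C)^3\big]=d. \tag{2.1}$$

**Proposition 2.1.**

(a) $\Psi$ is nondecreasing in both arguments, $\Psi(T,\ell)/T$ is nonincreasing in $T$, and $\Psi(T,\ell)\ge\min(T,\ell)$.

(b) If $n\le T$, then $\Psi(n,\ell)\le(n/T)^{2/3}\Psi(T,\ell)$. If $\ell\ge d$, then $\Psi(T,\ell)\le(\ell/d)^{1/3}\Psi(T,d)$.

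(c) For all $a_i\ge0$ and $M>0$, $\big(\sum_ia_i^{3/2}\big)^{2/3}\le M+\sum_i\psi_M(a_i)$.

(d) $\Phi(T)\le\Psi(T,1)\le5\Phi(T)$.

*Proof.* See Appendix A. ∎

### 2.3 Generalized Linear Tariffs

Let $x\in\mathbb R^d$ with $\|x\|_1\le1$, and let $\bar\beta\ge1$. Let $g:\mathbb R\to[0,1]$ be 1-Lipschitz, with $g([-\bar\beta,\bar\beta])\supseteq[3/4,1]$. The GLM class is

$$\Pi_d=\{x\mapsto g(\beta^\top x):\ \beta\in[-\bar\beta,\bar\beta]^d\}.$$

This class is only a benchmark; neither demand nor claims need follow a GLM. Taking $d=1$, $x\equiv1$ and $g$ the clipped identity gives all constant prices, the benchmark of [25].

Some condition is needed to compete with a continuum of prices [6, Theorem 1]. Ours holds whenever each customer is willing to pay at least her own expected claim.

**Assumption 2.1 (risk aversion).** $\mathbb E[C\mid X,V]\le V$.

Our upper bounds use this assumption only through the next statement.

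**Proposition 2.2.** There is a list of $N=\lceil\bar\beta T\rceil^d$ tariffs whose best expected profit, in every risk-averse market, is at least $\sup_{\Pi_d}r-2/T$.

*Proof.* See Appendix B. ∎

## 3. Pricing Policy

For both policies, $\Pi$ is a list of $N\ge2$ tariffs. We write $\langle w,f\rangle=\sum_\pi w(\pi)f(\pi)$. Functions and products of vectors are taken coordinatewise.

### 3.1 Pooling by Rank

Fix a probability vector $w$ and a customer $(x,v,c,\tau)$. Order the tariffs in the support of $w$ by increasing price $\pi(x)$, breaking ties by a fixed rule. Give them consecutive intervals $J_\pi\subset[0,1)$ of lengths $w(\pi)$.

To *price from $w$* is to draw $U$ uniformly from $[0,1)$ and post the price of the tariff with $U\in J_\pi$. A sale occurs exactly when $U<z$, where $z=w\{\pi:\pi(x)\le v\}$.

Let $I^+(\pi)=\mathbf 1\{\pi(x)\le v\}$ and $I^-=1-I^+$. For a width $h\in(0,1]$, we estimate these by

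$$\hat I^+_h(\pi)=\frac{\mathbf 1\{\text{sale}\}}{h\,w(\pi)}\int_{J_\pi}\mathbf 1\{y\le U<y+h\}\,dy,$$

$$\hat I^-_h(\pi)=\frac{\mathbf 1\{\text{no sale}\}}{h\,w(\pi)}\int_{J_\pi}\mathbf 1\{y-h<U\le y\}\,dy.$$

A sale is thus passed to slightly cheaper tariffs, and a refusal to slightly dearer ones.

The loss $1-(\pi(x)-c)I^+(\pi)$ is the sum of two *items*. At a scale $M>0$, each item has a size $a$, a loss $f$, an estimate $\hat f$ and a scalar charge $b$. Each uses the width $h=\omega_M(a)$.

| | Premium item | Claim item |
|---|---|---|
| $a$ | $1$ | $c$ |
| $f(\pi)$ | $1-\pi(x)+\pi(x)I^-(\pi)$ | $c\,I^+(\pi)$ |
| $\hat f(\pi)$ | $1-\pi(x)+\pi(x)\hat I^-_h(\pi)$ | $c\,\hat I^+_h(\pi)$ |
| $b$ | $\langle w,\hat f\rangle+\mathbf 1\{\text{no sale}\}-\langle w,\hat I^-_h\rangle$ | $c\,\mathbf 1\{\text{sale}\}$ |

If $c=0$, the claim item is zero. The pair $(\hat f,b)$ is available at once for the premium item, and when the claim is reported for the claim item.

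Put $\varphi_M(y)=M(1-e^{-y/M})$ for $y\ge0$. This is nondecreasing in $M$, and $0\le\varphi_M(y)\le\min(y,M)$.

**Proposition 3.1.** With expectations taken over $U$ only, both items satisfy:

(i) $\hat f\ge0$ and $\mathbb E\hat f\le f\le a$;

(ii) $\langle w,\hat f\rangle\le b\le2a$ and $\mathbb Eb\ge\langle w,f\rangle$;

(iii) $\mathbb E\big[b-\langle w,\varphi_M(\hat f)\rangle\big]\le2\psi_M(a)$.

On a sale, the premium item has $\hat f\le1$, and its pair $(\hat f,b)$ does not depend on $U$.

*Proof.* See Appendix C. ∎

### 3.2 Adaptive Pricing with Exponential Weights

Write $\lambda=\log N$.

> **Algorithm 1.** Keep a vector $\hat F$, initially $0$, and a scale $S$, initially $1$. The current weights are $w\propto\exp(-\hat F/S)$.
>
> To *update* with $(\hat f,b)$, compute
> $$m=-S\log\langle w,e^{-\hat f/S}\rangle,\qquad\delta=(b-m)_+,$$
> then set $\hat F\leftarrow\hat F+\hat f$ and $S\leftarrow S+\delta/\lambda$.
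>
> In each period $t$:
> 1. Record the current weights $w_t$ and scale $S_t$. Price from $w_t$, and record the draw $U_t$.
> 2. Update with the premium item of customer $t$ at scale $S_t$.
> 3. For each claim $(s,c_s)$ reported in this period, in order of $s$, update with its claim item, computed from $w_s$, $S_s$ and $U_s$.

## 4. Bounds on the Regret

### 4.1 Upper Bound for Arbitrary Customers

Define

$$B_t=\sum_{s<t}c_s\mathbf 1\{s+\tau_s\ge t\},\qquad H=\sum_{t=1}^T(1+c_t)B_t .$$

Without delays, $H=0$.

**Theorem 4.1.** For every sequence of customers, every $T$ and every $M\ge1$, Algorithm 1 satisfies

$$\operatorname{Regret}(T)\le14\Big(M\log N+\sum_{t=1}^T[\psi_M(1)+\psi_M(c_t)]+\frac HM\Big).$$

In particular,

$$\operatorname{Regret}(T)=O\Big(\log N+(\log N)^{1/3}\Big(T+\sum_{t=1}^Tc_t^{3/2}\Big)^{2/3}+\sqrt{H\log N}\Big).$$

*Proof.* Replace $\tau_s$ by $\min(\tau_s,T-s)$, which changes neither the prices nor $H$. For a customer who does not buy or does not claim, insert a null claim update in period $s+\tau_s$. There are then $2T$ updates, in a deterministic order.

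Let $\Delta$ be the sum of all the $\delta$, and let $A=\sum_t[\psi_M(1)+\psi_M(c_t)]$.

*Step 1: reduction to $\Delta$.* The potential

$$P(F,S)=-S\log\Big(\frac1N\sum_\pi e^{-F(\pi)/S}\Big)$$

is nondecreasing in $S$, by the power mean inequality. It is at most $\min F+\lambda S$. Each update has $m=P(\hat F+\hat f,S)-P(\hat F,S)$, and the final scale is $1+\Delta/\lambda$. Telescoping gives $\sum m\le\hat F(\pi)+\lambda+\Delta$ for the final $\hat F$ and every $\pi$.

Since $b\le m+\delta$, we get $\sum b\le\hat F(\pi)+\lambda+2\Delta$. By Proposition 3.1(i) and (ii),

$$\operatorname{Regret}(T)\le\lambda+2\,\mathbb E\Delta. \tag{4.1}$$

*Step 2: drift of the weights.* Suppose an update takes $(w,S)$ to $(w',S')$. The normalized vector $\tilde w\propto we^{-\hat f/S}$ is at least $we^{-\hat f/S}$. Also $w'\propto\tilde w^{S/S'}$, where $\tilde w^{S/S'}\ge\tilde w$ and

$$\sum_\pi\tilde w(\pi)^{S/S'}\le N^{1-S/S'}=e^{\delta/S'}.$$

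Since $m\ge0$, we have $\delta\le b$. Hence

$$w'\ge w\exp\big(-(\hat f+b)/S\big). \tag{4.2}$$

Consider an item $(\hat f,b)$ of customer $s$, processed in state $(w,S)$. Let $W$ be the sum of $\hat f'+b'$ over all updates $(\hat f',b')$ made after $p_s$ was posted and before this one. For a premium item, $W=0$.

The scale never decreases, so (4.2) gives $w\ge w_s(1-W/S_s)$. Using $-\log y\ge1-y$,

$$m\ge\langle w,\varphi_S(\hat f)\rangle\ge\langle w,\varphi_{S_s}(\hat f)\rangle\ge\langle w_s,\varphi_{S_s}(\hat f)\rangle-\frac{\langle w_s,W\hat f\rangle}{S_s}.$$

It follows that

$$\delta\le\big[b-\langle w_s,\varphi_{S_s}(\hat f)\rangle\big]+\frac{\langle w_s,W\hat f\rangle}{S_s}, \tag{4.3}$$

because both terms on the right are nonnegative.

*Step 3: cross terms.* Let $\hat f$ be the claim estimate of customer $s$. Let $(\hat f',b')$ be an item of size $a'$, belonging to customer $j$, that is counted in its $W$. We show that

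$$\mathbb E\langle w_s,(\hat f'+b')\hat f\rangle\le3a'c_s. \tag{4.4}$$

Since $\langle w_s,\hat f\rangle\le c_s$ and $b'\le2a'$, it suffices to prove $\mathbb E\langle w_s,\hat f'\hat f\rangle\le a'c_s$.

- If $j>s$, condition on $U_1,\dots,U_{j-1}$ and apply Proposition 3.1(i) to $\hat f'$.
- If $j=s$, then $\hat f'$ is the premium estimate. It is at most 1 on a sale, and $\hat f=0$ otherwise.
- If $j<s$, then $\hat f'$ is a claim estimate not yet processed when $p_s$ is posted. Averaging over $U_s$ leaves at most $c_s\mathbb E\langle w_s,\hat f'\rangle$. Now fix all draws except $U_j$. If customer $j$ does not buy, $\hat f'=0$. If she buys, her premium update does not depend on $U_j$. By induction, neither does any later update before period $s$. So on this event $w_s$ equals a fixed vector $\bar w$, and the average over $U_j$ is $\langle\bar w,\mathbb E\hat f'\rangle\le c_j$.

This proves (4.4).

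The sum $W$ for customer $s$ contains $\tau_s+1$ premium items, and $\sum_sc_s\tau_s=\sum_tB_t$. An unordered pair of claims is counted at most once. When it is counted, the earlier customer's claim is unprocessed when the later customer arrives. The products $c_jc_s$ over such pairs therefore sum to at most $\sum_tc_tB_t$. Hence

$$\sum_{\text{items}}\mathbb E\langle w_s,W\hat f\rangle\le3\Big(\sum_sc_s+H\Big). \tag{4.5}$$

*Step 4: summation.* The event $\{S_s\ge M\}$ is determined before $U_s$ is drawn, and on it $\psi_{S_s}\le\psi_M$. By (4.3), (4.5) and Proposition 3.1(iii), customers with $S_s\ge M$ contribute to $\mathbb E\Delta$ at most

$$2A+\frac3M\Big(\sum_sc_s+H\Big)\le5A+\frac{3H}M .$$

Here we used $c/M\le\psi_M(1)+\psi_M(c)$ for $M\ge1$.

The other customers, if any, form an initial segment $1,\dots,\sigma$. Updates before period $\sigma$ contribute $\lambda(S_\sigma-1)\le\lambda(M-1)$. The remaining updates of these customers contribute at most $2+c_\sigma+B_\sigma$. Expanding the square gives

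$$(c_\sigma+B_\sigma)^2\le\sum_tc_t^2+2\sum_tc_tB_t .$$

The $\ell_2$ norm is at most the $\ell_{3/2}$ norm, so Proposition 2.1(c) yields

$$c_\sigma+B_\sigma\le M+A+\sqrt{2H}\le2M+A+\frac H{2M}.$$

Substituting in (4.1),

$$\operatorname{Regret}(T)\le2\lambda M+8M+12A+7H/M .$$

As $\lambda\ge\log2$, the first bound follows. For the second, use $\psi_M(a)\le a^{3/2}/\sqrt M$ and take

$$M=\max\Big\{1,\ \Big(\lambda^{-1}\sum_t(1+c_t^{3/2})\Big)^{2/3},\ \sqrt{H/\lambda}\Big\}.\qquad∎$$

For claims in $[0,1]$ and a constant delay $k$, the delay term is $O(\sqrt{kT\log N})$. The block argument of [24] shows that order $\sqrt{kT}$ is necessary for $k\le T$. Take $\Pi=\{1/2,1\}$ and $v_t=1/2$, and let one fair coin set all the claims in each block of $k+1$ periods to 0 or 1. Section 5 obtains a smaller cost for independent customers.

### 4.2 Lower Bound for Each Claims Law

**Theorem 4.2.** Let $G$ be a claims law with

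$$\kappa=1-\max\{\mathbb EC,\ \mathbb P(C>0)\}>0,$$

and let $T\ge d$. For every policy, the supremum of its regret against $\Pi_d$, over risk-averse markets with claims law $G$, is at least

$$\frac{\kappa}{3000}\max\Big\{\Psi(T,d),\ \frac{R(T)}{1+\log T}\Big\}.$$

*Proof.* Put $\mu=\mathbb EC$, $\gamma=\kappa/4$ and $\zeta=\kappa/32$. Write prices as $p(y)=1-\gamma+\gamma y$, with $y\le1$.

*Step 1: the markets.* Choose a width $h_*\in[0,1/16]$, and a width $h=h(C,\tau)\in[0,1/16]$ that vanishes when $C=0$. Choose centres $\theta_1,\dots,\theta_d\in[1/4,3/4]$.

Let $X$ be uniform on the basis vectors $e_1,\dots,e_d$, independently of $(C,\tau)\sim G$. In the cell $X=e_i$, put $\Lambda_h(y)=(h-|y-\theta_i|)_+$. Define $V\in[1-\gamma,1]$ by requiring, for $y\in[0,1]$,

$$\mathbb P(V\ge p(y)\mid X=e_i,C,\tau)=1-\zeta\big(y+\Lambda_h(y)\big)\quad\text{when }C>0,$$

$$\mathbb P(V\ge p(y)\mid X=e_i)=D(y)+\zeta\Lambda_{h_*}(y),\qquad D(y)=\frac{1-\gamma-\zeta\mu y}{p(y)}.$$

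Customers with $C=0$ make up the difference.

We check that this is possible. We have $D(0)=1$ and $-D'\ge\gamma(1-\gamma-\zeta)\ge5\zeta$. In the variable $y$, the density of all customers is therefore at least $4\zeta$, while that of claimants is at most $2\zeta$. The atom at $V=1$ has mass $D(1)\ge1-2\gamma$, of which claimants take at most $1-4\gamma$.

The market is risk averse. For $V<1$,

$$\mathbb E[C\mid X,V]\le\frac{2\zeta\mu}{4\zeta}\le\frac12\le V.$$

For $V=1$, the conditional mean is at most $\mu/(1-2\gamma)\le1$.

In cell $i$, the expected profit at $y\in[0,1]$ is

$$1-\gamma-\mu+\zeta\big(p(y)\Lambda_{h_*}(y)+\mathbb E[C\Lambda_h(y)]\big).$$

For $y<0$ it is below $1-\gamma-\mu$. Because $\gamma\Lambda_{h_*}<p(y)$, the maximum is at $y=\theta_i$. One tariff in $\Pi_d$ attains this maximum in every cell.

Call a price a *miss* if $|y-\theta_i|\ge1/16$. A miss loses at least

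$$\Gamma=\tfrac34\zeta\big(h_*+\mathbb E[Ch]\big).$$

From now on the centres are independent and uniform on $[1/4,3/4]$.

*Step 2: the cost of size.* Give the insurer more information by revealing $(C,\tau)$ immediately on each sale with $C>0$. Let $\mathbb P_\theta$ be the law of the resulting history. Let $\mathbb P^{(i)}$ be its law when both widths are set to zero in cell $i$. The latter does not depend on $\theta_i$.

The one-period laws in cell $i$ differ only at $y\ge3/16$. There, under $\mathbb P_\theta$:

- a refusal has probability at least $3\zeta/4$;
- a sale without a claim has probability at least $2\gamma=16\zeta$;
- a sale with a claim has density at least $1-\zeta$ with respect to $G$.

The one-period Kullback–Leibler divergence is at most the $\chi^2$ divergence, which is at most

$$\frac{\zeta^2\Lambda_{h_*}^2}{3\zeta/4}+\frac{\zeta^2(\Lambda_{h_*}+\mathbb E\Lambda_h)^2}{16\zeta}+\frac{\zeta^2\,\mathbb E\Lambda_h^2}{1-\zeta}\le\Lambda_{h_*}^2+\mathbb E\Lambda_h^2 .$$

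For fixed $y$, the average of $\Lambda_h(y)^2$ over $\theta_i$ is at most $4h^3/3$.

Take $M=M_d$ from (2.1), $h_*=\omega_M(1)/16$ and $h=\omega_M(C)/16$. By the chain rule, the average of $\mathrm{KL}(\mathbb P^{(i)}\|\mathbb P_\theta)$ over $\theta_i$ is at most

$$\frac Td\cdot\frac43\big(h_*^3+\mathbb Eh^3\big)=\frac4{3\cdot16^3}.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is below $1/4$.

Consider the price that the policy would post in period $t$ if $X_t=e_i$. Under $\mathbb P^{(i)}$ it is independent of $\theta_i$, so it misses with probability at least $3/4$. Under $\mathbb P_\theta$ it therefore misses with average probability at least $1/2$. The average regret is at least

$$\frac{T\Gamma}2=\frac{3\zeta}{128}\,T\,\mathbb E[\psi_M(1)+\psi_M(C)].$$

By (2.1) and $\psi_M\ge M\omega_M^3$, the quantity $T\,\mathbb E[\psi_M(1)+\psi_M(C)]$ is at least $Md$. It is therefore at least $\Psi(T,d)/2$. So the average regret is at least $3\kappa\Psi(T,d)/8192$.

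*Step 3: the cost of lateness.* Return to the actual feedback. Fix $0\le n<T$, and take $h_*=0$ and $h=\mathbf 1\{C>0,\tau>n\}/16$.

At every price, the joint law of the sale indicator and of any claim reported with delay at most $n$ does not depend on the centres. The first $n+1$ prices are thus independent of the centres, and each misses with probability at least $3/4$. The average regret is at least

$$\tfrac34(n+1)\Gamma=\frac{9\kappa}{8192}(n+1)\rho(n).$$

Finally, $R(T)\le(1+\log T)\max_{n<T}(n+1)\rho(n)$. ∎

## 5. Delayed Case

In a market, the delay term of Theorem 4.1 can be of order $\sqrt{TR(T)}$. We now reduce it to $R(T)$, up to logarithms.

With unknown tails and delays, the insurer can show that a tariff is bad but can never certify that it is good. The policy therefore uses upper confidence bounds on profit only. Throughout this section, $T\ge2$ and $L=\log(4NT^3)$.

### 5.1 Estimation from Reported Claims

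Let $\mathcal A\subseteq\Pi$ be nonempty, and let $n\le T$ be a power of two. A *batch of size $n$* prices from the uniform vector $w$ on $\mathcal A$ for $2n$ periods. It uses only its first $n$ customers, and replaces each claim $c$ by $c\mathbf 1\{\tau\le n\}$. All their estimates can be computed when the batch ends.

Let $\Sigma_M(\pi)$ be the sum of $\varphi_M(\hat f(\pi))$ over the $2n$ items of these customers, formed at scale $M$. Put

$$\bar r(\pi)=1-\frac1n\max_{M\in\{1,2,4,\dots,n\}}\big(\Sigma_M(\pi)-2ML\big)_+,\qquad \varepsilon(n)=\frac{8\Psi(n,L)}n+\rho(n).$$

**Proposition 5.1.** Given the past, with probability at least $1-T^{-2}$,

$$\bar r(\pi)\ge r(\pi)\ \text{ for all }\pi\in\mathcal A,\qquad\text{and}\qquad\langle w,\bar r-r\rangle\le\varepsilon(n).$$

*Proof.* See Appendix D. ∎

### 5.2 Adaptive Pricing with Unknown Delays

The bounds $\bar r$ are accurate only on average over $\mathcal A$, and the insurer does not know $\varepsilon(n)$. The policy deals with the first difficulty by returning to small batches whenever more than half of the tariffs are removed. It deals with the second by searching for a target profit.

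> **Algorithm 2.** Set $u=1$, $\eta=1$ and $i=0$. Until period $T$, repeat the following *trial*, with target $u-\eta$ and depth $n_i=2^{\lfloor i/3\rfloor}$.
>
> 1. Set $\mathcal A=\Pi$ and $n=1$.
> 2. Run a batch of size $n$ on $\mathcal A$, and let $\mathcal A'=\{\pi\in\mathcal A:\bar r(\pi)\ge u-\eta\}$.
> 3. Apply the first case that holds.
>    - If $\mathcal A'=\emptyset$, the trial *fails*. Set $u\leftarrow u-\eta$, then $\eta\leftarrow2\eta$.
>    - If $|\mathcal A'|<|\mathcal A|/2$, set $\mathcal A\leftarrow\mathcal A'$ and $n\leftarrow1$, and return to step 2.
>    - If $n<n_i$, set $\mathcal A\leftarrow\mathcal A'$ and $n\leftarrow2n$, and return to step 2.
>    - Otherwise the trial *succeeds*. Set $\eta\leftarrow\eta/2$ and $i\leftarrow i+1$.

**Theorem 5.1.** Let $Q=\log N\cdot\log T$. In every market, Algorithm 2 satisfies

$$\operatorname{Regret}(T)=O\big(Q^{1/3}\Psi(T,L)+Q\,R(T)\big)=O\big(L\,\Phi(T)+L^2R(T)\big).$$

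*Proof.* Let $w_t$ be the vector used in period $t$. The regret equals $\mathbb E\sum_t(r^*-\langle w_t,r\rangle)$, and each summand lies in $[0,2]$.

With probability at least $1-1/T$, the conclusion of Proposition 5.1 holds for every completed batch. The complementary event contributes at most 2, so we work on this event.

*Step 1: consequences of a batch.* If $|\mathcal A'|\ge|\mathcal A|/2$, then, since $\bar r-r\ge0$ on $\mathcal A$,

$$\frac1{|\mathcal A'|}\sum_{\pi\in\mathcal A'}\big(u-\eta-r(\pi)\big)\le\frac2{|\mathcal A|}\sum_{\pi\in\mathcal A}\big(\bar r(\pi)-r(\pi)\big)\le2\varepsilon(n). \tag{5.1}$$

A success therefore implies $u-\eta-r^*\le2\varepsilon(n_i)$. A failed trial has removed an optimal tariff, which implies $r^*<u-\eta$. In particular, $u\ge r^*$ at all times.

*Step 2: accuracy of the target.* Let $Z=u-r^*+\eta$, so that $\eta\le Z$. Initially $Z\le3$, and a failure leaves $Z$ unchanged. At a success, $Z\le2\eta+2\varepsilon(n_i)$, so the new value satisfies

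$$Z-\eta/2\le\tfrac34Z+\tfrac12\varepsilon(n_i). \tag{5.2}$$

Put

$$\bar\varepsilon_i=\frac{8\Psi(n_i,L)+R(n_i)}{n_i}\ge\varepsilon(n_i).$$

Then $\bar\varepsilon_0\ge8$, and $n_i\bar\varepsilon_i$ is nondecreasing. Hence $\bar\varepsilon_i\le2\bar\varepsilon_{i+1}$, and $\bar\varepsilon_j\le2^{1+(i-j)/3}\bar\varepsilon_i$ for $j\le i$. By induction from (5.2), after $i$ successes,

$$\eta\le Z\le\sum_{j=0}^i(3/4)^{i-j}\bar\varepsilon_j\le\frac{2\bar\varepsilon_i}{1-\frac34\,2^{1/3}}\le40\bar\varepsilon_i. \tag{5.3}$$

*Step 3: counting.* A success takes at least $2n_i$ periods. So there are $O(\log T)$ successes, and every trial that begins has $n_i\le T$. Since $Z$ never increases, $\eta\le3$. Failures therefore outnumber successes by at most one.

Within a trial, call a maximal sequence of batches of sizes $1,2,4,\dots$ a *run*. A trial has at most $1+\log_2N$ runs, so there are $O(Q)$ runs in all.

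*Step 4: summation.* Consider a batch of size $n\ge2$ in a trial of depth $n_i$. Apply (5.1) to the preceding batch, and use $r^*\le u$. The regret per period is at most $\eta+2\varepsilon(n/2)$. By (5.3) and Proposition 2.1(a), the batch contributes

$$O\Big(\Psi(n,L)+\frac n{n_i}R(T)+n\rho(n/2)\Big).$$

A batch of size 1 contributes at most $4\le4\Psi(1,L)$.

Within a run, $\sum n/n_i\le2$. Also

$$n\rho(n/2)\le4\sum_{n/4<j\le n/2}\rho(j),$$

so these terms sum to at most $4R(T)$. By Proposition 2.1(b), a run with largest batch size $\bar n$ contributes

$$O\big((\bar n/T)^{2/3}\Psi(T,L)+R(T)\big).$$

The sizes $\bar n$ sum to at most $2T$. Hölder's inequality over the $O(Q)$ runs gives the first bound. The second follows from $Q\le L^2$ and Proposition 2.1(b) and (d). ∎

## 6. Explicit Formulas and Examples

Let $\mathcal V(T)$ be the minimax regret against $\Pi_d$ over risk-averse markets with claims law $G$. The policy is allowed to know $G$.

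**Theorem 6.1.** Suppose $\kappa=1-\max\{\mathbb EC,\mathbb P(C>0)\}>0$ and $T\ge\max(d,3)$.

(a) With a constant $K$ depending only on $d$ and $\bar\beta$,

$$\frac\kappa{6000}\Big(\Phi(T)+\frac{R(T)}{1+\log T}\Big)\le\mathcal V(T)\le K\big(\Phi(T)\log T+R(T)\log^2T\big).$$

(b) If there are no delays,

$$\frac\kappa{3000}\Psi(T,d)\le\mathcal V(T)\le30\big(\log\lceil\bar\beta T\rceil\big)^{1/3}\Psi(T,d).$$

Both upper bounds are attained by policies that do not know $G$.

*Proof.* The lower bounds follow from Theorem 4.2 and $\Psi(T,d)\ge\Phi(T)$.

For the upper bounds, use the list in Proposition 2.2, at an extra cost of at most 2. Part (a) then follows from Theorem 5.1.

For (b), put $\ell=\log N=d\log\lceil\bar\beta T\rceil\ge d$. If $\ell>T$, the regret is at most $2T\le2\Psi(T,\ell)$.

If $\ell\le T$, the expression defining $\Psi(T,\ell)$ at $M=1$ is at most twice its value at any $M<1$. Taking expectations in Theorem 4.1 then bounds the regret by $28\Psi(T,\ell)+2\le30\Psi(T,\ell)$. Proposition 2.1(b) completes the proof. ∎

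**Pareto claims.** Suppose $\mathbb P(C>x)\asymp x^{-\alpha}$ for large $x$, with $\alpha>1$. Integrating the tail and minimizing over $M$ gives the following orders for $T\ge2d$, with constants depending on $G$.

| Tail index | $\mathbb E\psi_M(C)$ for large $M$ | $\Psi(T,d)$ |
|---|---|---|
| $\alpha>3/2$ | $M^{-1/2}$ | $d^{1/3}T^{2/3}$ |
| $\alpha=3/2$ | $M^{-1/2}\log M$ | $d^{1/3}(T\log(T/d))^{2/3}$ |
| $1<\alpha<3/2$ | $M^{1-\alpha}$ | $d^{1-1/\alpha}T^{1/\alpha}$ |

Nothing changes at $\alpha=2$, where the variance becomes infinite. At $\alpha=3/2$ the optimal exponent is $2/3$, against $3/4$ for general Lipschitz bandits.

**Long delays.** If $\rho(n)\asymp n^{-\nu}$ with $0<\nu<1$, then $R(T)\asymp T^{1-\nu}$. For $\nu\ge1$, $R(T)$ grows at most logarithmically. With Pareto claims and fixed $d$, it follows that, up to logarithms,

$$\mathcal V(T)\approx T^{\max\{2/3,\ 1/\alpha,\ 1-\nu\}}.$$

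For example, if a claim of size $C$ takes $\lceil C^k\rceil$ periods to be reported, then $\nu=(\alpha-1)/k$.

**Lognormal claims and bounded delays.** Suppose positive claims are lognormal and $\tau\le m$, the kind of claims considered in [25]. For fixed $d$, Algorithm 2 has regret of order at most $T^{2/3}\log T+m\log^2T$. It needs neither the value of $m$ nor independence between delays and claims.

## 7. Conclusion and Discussion

Up to logarithms, the cost of learning an insurance price without a model is the $\ell_{3/2}$ norm of the premiums and claims, plus the reserve for unreported claims. The same square-root rule sets the pooling width in the policies and the width of the hardest perturbation in the lower bound.

Several questions remain. We have not closed the logarithmic gaps, and with long delays we have not found the optimal dependence on $d$. Both policies enumerate the tariffs, which takes polynomial time for fixed $d$ but exponential time in $d$. It would also be useful to know how the threshold $3/2$ moves when demand is known to be smooth.

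## Appendix

### A. Proof of Proposition 2.1

(a) The monotonicity statements hold for each fixed $M$. If $M\le1$, then $T\psi_M(1)=T$. If $M\ge1$, then $M\ell\ge\ell$.

(b) For $0<s\le1$ we have $\psi_{sM}\le s^{-1/2}\psi_M$. Replace $M$ by $sM$, with $s=(n/T)^{2/3}$ for the first inequality and $s=(d/\ell)^{2/3}$ for the second.

(c) Let $y=\sum_{a_i\le M}a_i^{3/2}$. By the triangle inequality, the norm is at most $y^{2/3}+\sum_{a_i>M}a_i$. Moreover,

$$y^{2/3}=M^{1/3}(y/\sqrt M)^{2/3}\le M+y/\sqrt M.$$

(d) The first inequality follows from (c). For the second, take $M=M_1\ge1$ from (2.1). Then

$$\Psi(T,1)\le2M+T\,\mathbb E(C-M)_+ .$$

The variable $Y=\sum_t[\omega_M(1)^3+\omega_M(C_t)^3]$ has mean 1 and variance at most 1. Hölder's inequality gives

$$1=\mathbb EY\le(\mathbb EY^{2/3})^{3/4}(\mathbb EY^2)^{1/4}.$$

Hence $\Phi(T)\ge M\,\mathbb EY^{2/3}\ge2^{-1/3}M$.

Also $T\,\mathbb P(C>x)\le1$ for $x\ge M$, so

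$$\Phi(T)\ge\mathbb E\max_tC_t\ge\int_M^\infty\big(1-e^{-T\mathbb P(C>x)}\big)dx\ge(1-e^{-1})\,T\,\mathbb E(C-M)_+ .$$

Finally, $2^{4/3}+(1-e^{-1})^{-1}<5$. ∎

### B. Proof of Proposition 2.2

Cover the parameter cube to within $1/T$ in the maximum norm by $\lceil\bar\beta T\rceil^d$ points $\beta'$. List the tariffs $(g(\beta'^\top x)-1/T)_+$. Each $\pi\in\Pi_d$ then has a listed $\pi'$ with $\pi'\le\pi\le\pi'+2/T$. Suppressing the argument $X$,

$$r(\pi)-r(\pi')=\mathbb E\big[(\pi-\pi')\mathbf 1\{V\ge\pi\}\big]+\mathbb E\big[(C-\pi')\mathbf 1\{\pi'\le V<\pi\}\big].$$

On the second event, $\mathbb E[C\mid X,V]\le V<\pi$. The two events are disjoint, so the sum is at most $2/T$. ∎

### C. Proof of Proposition 3.1

Directly from the definitions,

$$0\le\hat I_h^\pm\le1/h,\qquad\langle w,\hat I_h^+\rangle\le\mathbf 1\{\text{sale}\},\qquad\langle w,\hat I_h^-\rangle\le\mathbf 1\{\text{no sale}\}.$$

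The mean $\mathbb E\hat I_h^+(\pi)$ is the average over $y\in J_\pi$ of $|[y,y+h)\cap[0,z)|/h$. This ratio is at most $\mathbf 1\{y<z\}$, with equality outside $(z-h,z)$.

Likewise, $\mathbb E\hat I_h^-(\pi)$ averages $|(y-h,y]\cap[z,1)|/h$. This is at most $\mathbf 1\{y\ge z\}$, with equality outside $[z,z+h)$. Thus

$$\mathbb E\hat I_h^\pm\le I^\pm,\qquad\langle w,I^\pm-\mathbb E\hat I_h^\pm\rangle\le h. \tag{C.1}$$

This gives (i).

Statement (ii) is now immediate for the claim item. For the premium item, $b\ge\langle w,\hat f\rangle$ by the first display. Writing $\mathbf p$ for the vector of prices $\pi(x)$,

$$b=\mathbf 1\{\text{no sale}\}+\langle w,(1-\mathbf p)(1-\hat I_h^-)\rangle\le2,$$

$$\mathbb Eb-\langle w,f\rangle=\langle w,(1-\mathbf p)(I^--\mathbb E\hat I_h^-)\rangle\ge0 .$$

On a sale, $\hat I_h^-=0$, so $\hat f=1-\mathbf p$ and $b=\langle w,1-\mathbf p\rangle$.

For (iii), (C.1) gives $\mathbb E[b-\langle w,\hat f\rangle]\le ah$ for both items. Also $y-\varphi_M(y)\le y\min(1,y/M)$ and $\hat f\le a/h$. Therefore

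$$\mathbb E[\hat f-\varphi_M(\hat f)]\le a\min\Big(1,\frac a{hM}\Big)=ah,$$

where the equality uses $h=\omega_M(a)$. Adding the two bounds gives $2ah=2\psi_M(a)$. ∎

### D. Proof of Proposition 5.1

Given the past, the customers and draws in the batch are i.i.d. Here expectations are over both. Fix $M\in\{1,2,4,\dots,n\}$ and one of the two types of item.

Since $1-e^{-y}\le\log(1+y)$ for $y\ge0$, Proposition 3.1(i) gives

$$\mathbb E\exp\big(\varphi_M(\hat f(\pi))/M\big)\le1+\mathbb Ef(\pi)/M .$$

By Markov's inequality, for each $\pi$, with probability at least $1-e^{-L}$,

$$\sum_{t=1}^n\varphi_M(\hat f_t(\pi))\le n\,\mathbb Ef(\pi)+ML. \tag{D.1}$$

Next let $Y=\langle w,\varphi_M(\hat f)\rangle$. By Proposition 3.1(ii), $0\le Y\le\min(M,2a)$, so $Y^2/(2M)\le2\psi_M(a)$. By (ii) and (iii),

$$\mathbb EY\ge\mathbb E\langle w,f\rangle-2\,\mathbb E\psi_M(a).$$

Use $e^{-y}\le1-y+y^2/2$ and apply Markov's inequality to $\exp(-\sum_tY_t/M)$. With probability at least $1-e^{-L}$,

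$$\sum_{t=1}^nY_t\ge n\,\mathbb E\langle w,f\rangle-4n\,\mathbb E\psi_M(a)-ML. \tag{D.2}$$

There are at most $2n(N+1)\le4NT$ inequalities of the forms (D.1) and (D.2). All of them hold with probability at least $1-T^{-2}$.

Since claims with $\tau>n$ are omitted, the two mean losses of $\pi$ sum to a number between $1-r(\pi)-\rho(n)$ and $1-r(\pi)$. So (D.1) gives $\bar r\ge r$. For each listed $M$, (D.2) gives

$$\langle w,\bar r-r\rangle\le\rho(n)+\frac4n\Big(ML+n\,\mathbb E[\psi_M(1)+\psi_M(C)]\Big).$$

It remains to pass to all $M>0$. For $1\le M\le n$, rounding $M$ up to a power of two at most doubles the bracket. For other $M$, the bracket is at least $n$, while $\bar r-r\le2$ always. Hence

$$\langle w,\bar r-r\rangle\le\rho(n)+8\Psi(n,L)/n.\qquad∎$$

## References

[1] G. Akerlof. The market for "lemons". *Quarterly Journal of Economics* 84, 1970.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32, 2002.

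[3] S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory* 59, 2013.

[4] S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.

[5] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP, Probabilités et Statistiques* 48, 2012.

[6] N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, S. Leonardi. The role of transparency in repeated first-price auctions with unknown valuations. *STOC*, 2024. arXiv:2307.09478.

[7] N. Cesa-Bianchi, T. Cesari, R. Colomboni, L. Foscari, V. Pathak. Market making without regret. arXiv:2411.13993.

[8] N. Cesa-Bianchi, C. Gentile, Y. Mansour, A. Minora. Delay and cooperation in nonstochastic bandits. *COLT*, 2016.

[9] S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. *JMLR* 15, 2014.

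[10] M. Dudík et al. Efficient optimal learning for contextual bandits. *UAI*, 2011.

[11] L. Einav, A. Finkelstein, M. Cullen. Estimating welfare in insurance markets using variation in prices. *Quarterly Journal of Economics* 125, 2010.

[12] G. Genalti, L. Marsigli, N. Gatti, A. M. Metelli. $(\varepsilon,u)$-adaptive regret minimization in heavy-tailed bandits. *COLT*, 2024.

[13] G. Genalti, A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460.

[14] S. Günther, D. Semenovich, M. V. Wüthrich. Insurance pricing optimization via off-policy evaluation. arXiv:2605.28327.

[15] P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

[16] R. Kleinberg, T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.

[17] T. Lancewicki, S. Segal, T. Koren, Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.

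[18] S. Lu, G. Wang, Y. Hu, L. Zhang. Optimal algorithms for Lipschitz bandits with heavy-tailed rewards. *ICML*, 2019.

[19] A. G. Manegueu, C. Vernade, A. Carpentier, M. Valko. Stochastic bandits with arm-dependent delays. *ICML*, 2020.

[20] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

[21] Y. Shibukawa, S. Ito. Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904.

[22] S. Vakili, D. Ahmed, A. Bernacchia, C. Pike-Burke. Delayed feedback in kernel bandits. *ICML*, 2023.

[23] A. Verma, Z. Dai, B. K. H. Low. Bayesian optimization under stochastic delayed feedback. *ICML*, 2022.

[24] M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory* 48, 2002.

[25] Y. Zhang, N. Walton. Adaptive pricing in insurance: generalized linear models and Gaussian process regression approaches. arXiv:1907.05381.
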